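# Multiple Hypothesis Testing from Near Misses: The Sharp Trade-off Between Radius and Significance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data mining algorithm reports a few patterns from an enormous search space, and correcting only for the reported patterns is not valid. Call a pattern a *near miss* if the algorithm would report it after at most Δ of the n records were changed. We assume that the records are independent and that each pattern has a valid p-value. We show that the number of near misses then suffices to control the family-wise error rate and the false discovery rate in finite samples. This holds for every algorithm and every radius Δ ≥ 2 fixed in advance, whatever the size of the search space.

We also determine the optimal exponent. To keep the false discoveries below k when there are at most M near misses, the worst-case p-value cutoff is $\exp(-(1+o(1))\Lambda)$, where

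$$\Lambda=G+\frac{(G-r^2)_+^2}{4r^2},\qquad G=\log\frac Mk,\qquad r^2=\frac{2\Delta^2}{n},$$

provided that $G\to\infty$ and $\Lambda=o(n)$. The underlying inequality also gives a distribution-free bound on the winner's curse, in the form of Tweedie's formula.

## 1 Introduction

We study how to assess the significance of mined patterns when the search space is too large to correct for. Classical multiple testing starts from a family of hypotheses that is fixed before the data are seen. In pattern discovery that family may consist of all itemsets or all subgraphs, while the analyst sees only the small part that an algorithm returns.

Hanhijärvi, Puolamäki and Garriga [7] proposed to treat the algorithm as generic and to correct for the size of its output. They gave an argument for control of the family-wise error rate (FWER) under a condition called the minP-property, and they conjectured the analogue for the false discovery rate (FDR). Example 2 below shows that both statements need a further assumption. The output size does not reveal how much searching produced the output.

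More is revealed by the patterns that were almost reported. Locally simultaneous inference [18] corrects for all targets that could be selected in a neighbourhood of the data. That neighbourhood is built from a confidence region, and it must be large enough to contain every plausible selection. In pattern mining such a neighbourhood can be far too large to enumerate.

We ask what can be concluded from a neighbourhood of *any* given size, including one that misses almost all plausible selections. The answer rests on the following phenomenon. If an algorithm finds many extreme patterns by chance, then the number of near misses must grow quickly with the radius. Slow growth therefore limits the effect of the unseen part of the search space.

Our contributions are a testing method based on this phenomenon, an inequality that quantifies it with the optimal exponent, and a matching example. The exponent depends on the *ratio* of near misses to tolerated errors. It is sharp down to radii only slightly larger than the logarithm of that ratio, which can be far below the sampling fluctuation $\sqrt n$.

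Section 2 states the problem and Section 3 the results. Section 4 contains the proofs. Section 5 reviews related methods and the origin of our tools, and Section 6 concludes.

## 2 Formal problem statement

A dataset $D=(Z_1,\dots,Z_n)$ consists of independent records with arbitrary unknown distributions. A record may be a transaction, a graph in a collection, or an edge indicator of a network. An algorithm $A$ maps $D$ to a finite subset $A(D)$ of a countable universe $\mathcal P$. All functions are assumed measurable, and logarithms are natural.

Each pattern $x$ has a null hypothesis and a p-value $p_x$. We call $x$ *null* if its hypothesis is true. We assume only that

$$\Pr(p_x\le t)\le t\qquad\text{for every null }x\text{ and all }t\in[0,1].\tag{1}$$

These are ordinary p-values that ignore selection, such as those of Fisher's exact test or of a randomization test for one fixed pattern. Their dependence on each other and on $A(D)$ is arbitrary. If $R$ patterns are declared significant and $V$ of them are null, the FWER is $\Pr(V>0)$ and the FDR is $\mathbb E[V/\max(R,1)]$.

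A function of $D$ has *sensitivity* $c$ if replacing one record changes it by at most $c$.

**Definition 1 (Margin and near misses).** A *margin* for $A$ is a family of functions $\rho_x(D)\in\{0,1,2,\dots\}$ of sensitivity 1 such that $\rho_x(D)=0$ whenever $x\in A(D)$. The number of *near misses* at radius Δ, which includes the output itself, is

$$N_\Delta=\big|\{x\in\mathcal P:\rho_x(D)\le\Delta\}\big|.$$

Every algorithm has a margin. Discard the patterns that it never outputs, and let $\rho_x(D)$ be the least number of records that must be replaced for $x$ to be output. Other margins are often easier to compute.

**Example 1.** Suppose that $A$ outputs only patterns of support at least σ. Then $\rho_x=(\sigma-\mathrm{supp}(x))_+$ is a margin, and $N_\Delta$ is the number of frequent patterns at threshold $\sigma-\Delta$.

More generally, suppose that $A$ is a finite program that accesses the data through comparisons $s(D)\ge0$, where each $s$ has sensitivity 1. Greedy search and beam search on counts are of this kind. For each execution path, take the largest amount by which $D$ violates one of its comparisons, rounded up. The minimum over the paths that output $x$ is a margin. The near misses are found by following both branches whenever $|s(D)|\le\Delta$.

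**Problem 1.** Given the p-values of $A(D)$ and the single number $N_\Delta$, which patterns can be declared significant?

The size of the output alone is not enough.

**Example 2.** Let $D$ be a 0–1 matrix with columns $0,1,\dots,d$, where $d=n2^n$. Under the null distribution all entries are independent fair bits. The patterns are the columns $1,\dots,d$, and the statistic is the support. The algorithm outputs column 1, unless column 0 consists of ones, in which case it outputs a pattern of largest support. The output size is constant, so the minP-property holds [7, Lemma 1].

Now let column 0 consist of ones and let the other columns keep their joint null distribution. With probability at least $1-e^{-n}$, the output is a null pattern of support $n$. In the limit of many randomizations, both empirical p-values of [7] are then at most $2^{1-n}$. The Holm and Benjamini–Yekutieli [1] procedures, applied to this one-element output, have FWER and FDR tending to one. The argument in [7] implicitly assumes that real structure does not affect the selection of null patterns.

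## 3 Main contribution: A testing method and the optimal exponent

The integer radius Δ is fixed in advance. We begin with a method that has small explicit constants. For $\Delta\ge2$ and $0<s,t\le1$, put

$$\theta(t)=\frac{\operatorname{arsinh}(t^{-1/2})}{\lfloor\Delta/2\rfloor},\qquad d(t)=t\exp\!\big(-n(e^{\theta(t)}-1)^2\big),\qquad \tau(s)=d\Big(\frac{s}{\log^2(e/s)}\Big).$$

Both $d$ and τ are increasing. Let $p_{(1)}\le p_{(2)}\le\cdots$ be the p-values of $A(D)$. If $N_\Delta$ is zero or infinite, nothing is declared significant, and ratios with denominator $N_\Delta$ are taken to be zero.

**Theorem 1.** *Assume independent records and (1). For every algorithm, every margin, every $\Delta\ge2$ and every $t\in(0,1]$,*

$$\mathbb E\,\frac{|\{x\in A(D):x\text{ is null},\ p_x\le d(t)\}|}{N_\Delta}\le t.\tag{2}$$

*Consequently, the following hold for $0<\alpha\le1/2$.*

*(a) Declaring significant the output patterns with $p_x\le\tau(\alpha/N_\Delta)$ gives FWER at most α.*

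*(b) Let $R$ be the largest $i$ with $p_{(i)}\le\tau(\alpha i/N_\Delta)$, or zero if there is none. Declaring significant the $R$ smallest p-values gives FDR at most α.*

Both guarantees are strong: any subset of the hypotheses may be true. As a numerical illustration, take $n=10^4$, $\Delta=400$, $N_\Delta=10^5$ and $\alpha=0.05$. The cutoff in (b) at $i=1000$ is about $7\cdot10^{-11}$, for any universe. The Benjamini–Yekutieli cutoff at the same rank is about $2\cdot10^{-13}$ even if the universe contains only the itemsets of at most five out of 1000 items.

Our main result gives the best possible exponent. For $\Delta\ge1$ and $G>0$, define

$$c=\sqrt{2/n},\qquad \Lambda(G)=\min_{0<r\le c\Delta}\Big(\frac r2+\frac G{2r}\Big)^2=G+\frac{(G-c^2\Delta^2)_+^2}{4c^2\Delta^2}.\tag{3}$$

**Theorem 2.** *Assume independent records, and take any algorithm and margin. Fix integers $1\le k\le M$ and numbers $0<\delta<1$ and $0<\varepsilon\le1/10$. Put*

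$$G=\log(M/k)+\varepsilon^{-2}\log(8/\delta),$$

*and assume that $\Lambda(G)\le\varepsilon^2n/2$. Let $(E_x)_{x\in\mathcal P}$ be arbitrary events with $\Pr(E_x)\le\exp(-e^{22\varepsilon}\Lambda(G))$. Then*

$$\Pr\big(N_\Delta\le M,\text{ and }E_x\text{ occurs for at least }k\text{ patterns }x\in A(D)\big)\le\delta.$$

For a fixed family of $M$ events, Markov's inequality gives the same conclusion with the exponent $\log(M/(k\delta))$. The second term on the right of (3) is thus the price of selecting from an unknown search space. This price cannot be reduced.

**Theorem 3.** *Let $n\to\infty$, and let the integers $\Delta\ge1$ and $1\le k\le M$ depend on $n$. Assume that $G_0=\log(M/k)\to\infty$ and $\Lambda(G_0)=o(n)$. For fixed $\gamma>0$, consider*

$$\Pr\big(N_\Delta\le M,\text{ and at least }k\text{ null patterns in }A(D)\text{ have }p_x\le e^{-\gamma\Lambda(G_0)}\big).$$

*If $\gamma>1$, this probability tends to zero uniformly over all algorithms, margins, distributions with independent records, and p-values satisfying (1). If $\gamma<1$, it tends to one for a miner of frequent single items on a matrix of fair bits.*

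For $\Delta\le n$, the condition $\Lambda(G_0)=o(n)$ holds whenever $G_0=o(\Delta)$. The theorem shows a transition at $\Delta=\sqrt{nG_0/2}$. Above this radius, selection costs nothing in the leading exponent. Far below it, the exponent is asymptotic to $nG_0^2/(8\Delta^2)$.

The numbers $k$ and $M$ need not be chosen in advance. Fix δ and ε as in Theorem 2. For integers $1\le k\le N_\Delta<\infty$, put

$$G_k=\log\frac{4N_\Delta}{k}+\varepsilon^{-2}\log\frac{8(3+\log_2N_\Delta)^3}{\delta}.$$

Call $k$ *admissible* if $\Lambda(G_k)\le\varepsilon^2n/2$. Set $t_k=\exp(-e^{22\varepsilon}\Lambda(G_k))$ for admissible $k$, and $t_k=0$ otherwise.

**Corollary 1.** *Assume independent records and (1). With probability at least $1-\delta$, simultaneously for all $k$, fewer than $k$ null output patterns have $p_x\le t_k$. In particular, the cutoff $t_1$ gives FWER at most δ. For $0<\alpha<1$, the step-up rule with cutoffs $t_{\lceil\alpha i\rceil}$ satisfies $\Pr(V>\alpha R)\le\delta$.*

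For fixed δ and ε and admissible $k$, these cutoffs attain the exponent of Theorem 3 up to a factor $e^{22\varepsilon}+o(1)$ whenever $\log(N_\Delta/k)\to\infty$ and $\log\log N_\Delta=o(\log(N_\Delta/k))$.

The same inequality answers two questions that involve no null hypothesis.

**Corollary 2.** *Assume independent records. Each of the following holds with probability at least $1-\delta$, simultaneously for all admissible $k$.*

*(a) Reproducibility. Let $q_x$ be the probability that $A$ outputs $x$ on an independent copy of $D$. Fewer than $k$ output patterns have $q_x\le t_k$.*

*(b) Winner's curse. Let each statistic $f_x(D)$ have sensitivity 1. Fewer than $k$ output patterns have*

$$f_x(D)-\mathbb Ef_x\ \ge\ e^{11\varepsilon}\Big(\frac\Delta2+\frac n4\cdot\frac{G_k}{\Delta}\Big).$$

To interpret (b), take a frequent pattern miner and let $k$ be a fixed fraction of its output. Apart from the confidence terms, $G_k/\Delta$ is the slope of the logarithm of the pattern count as the threshold is lowered. The factor $n/4$ is the largest possible variance of a support. Tweedie's formula [5] likewise estimates selection bias as a variance times a logarithmic slope. Part (b) is a frequentist bound of this form that needs no prior, no normality and no assumption on the dependence between patterns.

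## 4 Theory of testing with near misses

### 4.1 Entropy inequalities

For bounded $F\ge0$, write $\operatorname{Ent}(F)=\mathbb E[F\log F]-\mathbb EF\log\mathbb EF$, which is nonnegative. A subscript $i$ denotes integration over $Z_i$ with the other records held fixed. We use three standard results [3, Chapters 4–6].

* **Subadditivity.** $\operatorname{Ent}(F)\le\sum_i\mathbb E\operatorname{Ent}_i(F)$.
* **Bounded differences.** If $F$ has sensitivity $c=\sqrt{2/n}$, then $\log\mathbb Ee^{s(F-\mathbb EF)}\le s^2/4$ for all real $s$. Hence $\Pr(F-\mathbb EF\ge y)\le e^{-y^2}$ for $y\ge0$.
* **The two-point logarithmic Sobolev inequality.** If $F$ equals $a$ with probability $p$ and $b$ with probability $q=1-p$, then $\operatorname{Ent}(F^2)\le pq\,\frac{\log p-\log q}{p-q}\,(b-a)^2$. At $p=q$ the fraction is read as 2.

We need two consequences. First, under any probability measure,

$$0\le a\le F\le b\quad\Longrightarrow\quad\operatorname{Ent}(F^2)\le\tfrac12(b-a)^2.\tag{4}$$

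Indeed, by convexity the entropy does not decrease if $F^2$ is replaced by a variable on $\{a^2,b^2\}$ with the same mean. The two-point constant is at most $\sqrt{pq}\le1/2$, because the logarithmic mean is at least the geometric mean.

Second, let $F$ have sensitivity $c$, and let $0\le W\le1$ with $\mathbb EW>0$. Then

$$\Big|\frac{\mathbb E[WF]}{\mathbb EW}-\mathbb EF\Big|\le\sqrt{\log(1/\mathbb EW)}.\tag{5}$$

To see this, note that Jensen's inequality bounds $s(\mathbb E[WF]/\mathbb EW-\mathbb EF)$ by $s^2/4+\log(1/\mathbb EW)$, and optimize over $s$.

Call $F^\sharp$ a *slope bound* for $F$ if the following holds for every $D$ and $i$: as the $i$th record of $D$ varies, $F$ stays in an interval of length $cF^\sharp(D)$. The next lemma is the source of the sharp constant. Normalizing a family of weights costs nothing, and a cutoff $H$ contributes no cross term.

**Lemma 1.** *Let $H$ and finitely many functions $\phi_x$ take values in $[0,1]$, and let $S=\sum_x\phi_x^2$ be bounded away from zero on $\{H>0\}$. Put $\pi_x=H^2\phi_x^2/S$, reading $H^2/S$ as zero where $H=0$. Then, for any slope bounds,*

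$$\sum_x\operatorname{Ent}(\pi_x)\le\mathbb E(H^\sharp)^2+\mathbb E\Big[\frac{H^2}{S}\sum_x(\phi_x^\sharp)^2\Big].$$

*Proof.* Fix all records except the $i$th, and put $z=\mathbb E_i[H^2/S]$. If $z=0$, all the conditional entropies vanish. Otherwise, let a tilde refer to the law of $Z_i$ reweighted by $H^2/(zS)$. Then $\mathbb E_i\pi_x=z\tilde{\mathbb E}\phi_x^2$ and $\mathbb E_iH^2=z\tilde{\mathbb E}S$. Thus, almost surely on $\{\pi_x>0\}$,

$$\frac{\pi_x}{\mathbb E_i\pi_x}=\frac{H^2}{\mathbb E_iH^2}\cdot\frac{\phi_x^2}{\tilde{\mathbb E}\phi_x^2}\cdot\frac{\tilde{\mathbb E}S}{S}.$$

Take logarithms, multiply by $\pi_x$, sum over $x$ and integrate. This gives

$$\sum_x\operatorname{Ent}_i(\pi_x)=\operatorname{Ent}_i(H^2)+z\sum_x\widetilde{\operatorname{Ent}}(\phi_x^2)-z\,\widetilde{\operatorname{Ent}}(S).$$

Drop the last term and apply (4) to the others. The result is at most

$$\frac{c^2}{2}\,\mathbb E_i\Big[(H^\sharp)^2+\frac{H^2}S\sum_x(\phi_x^\sharp)^2\Big].$$

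Subadditivity and $nc^2/2=1$ complete the proof. □

### 4.2 Validity of the testing method

**Lemma 2.** *Let $h=\lfloor\Delta/2\rfloor\ge1$, and let $u(D)$ be a nonnegative integer-valued function of sensitivity 1. If an event $B\subseteq\{u=0\}$ has $\Pr(B)\le d(t)$, then $\Pr(B)\le t\Pr(u\le h)$.*

*Proof.* Write $\theta=\theta(t)$, $K=n(e^\theta-1)^2$ and $Q=\Pr(u\le h)$. The claim is immediate if $Q=0$ or $Q\ge e^{-K}$, so assume $0<Q<e^{-K}$.

Let $F=\sinh(\theta(h-u)_+)$. If $u(D)>h$, then $F$ remains zero when one record varies. If $u(D)\le h$, put $y=\theta(h-u(D))$. When one record varies, $F$ stays in an interval of length at most

$$\sinh(y+\theta)-\sinh y\le(e^\theta-1)\cosh y=(e^\theta-1)\sqrt{F(D)^2+1}.$$

Subadditivity and (4) give $\operatorname{Ent}(F^2)\le\frac K2(\mathbb EF^2+Q)$. Since $F$ vanishes outside an event of probability $Q$, Jensen's inequality gives

$$\operatorname{Ent}(F^2)\ge\mathbb EF^2\log(1/Q)\ge K\,\mathbb EF^2.$$

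Hence $\mathbb EF^2\le Q$. On $B$ we have $F^2=1/t$, which proves the claim. □

*Proof of Theorem 1.* Fix a null pattern $x$ and an integer $M\ge1$. Let $\rho_{(M+1)}$ be the $(M+1)$st smallest margin, or ∞ if there are at most $M$ patterns. Order statistics preserve sensitivity, so

$$u=\max\{\rho_x,\ (2h+1-\rho_{(M+1)})_+\}$$

has sensitivity 1. It vanishes when $x\in A(D)$ and $N_\Delta\le M$. Also, $u\le h$ holds exactly when $\rho_x\le h$ and $N_h\le M$. Lemma 2 therefore gives

$$\Pr\big(x\in A(D),\ p_x\le d(t),\ N_\Delta\le M\big)\le t\Pr(\rho_x\le h,\ N_h\le M).$$

Multiply by $1/(M(M+1))$, and sum over $M$ and over the null patterns. Since $\sum_{M\ge N}1/(M(M+1))=1/N$, the left side becomes the expectation in (2). The right side is at most $t\,\mathbb E[N_h/N_h]\le t$, where the ratio is zero if $N_h\in\{0,\infty\}$. This proves (2).

Next, define

$$e_x=\int_0^\alpha\frac{\mathbf 1\{p_x\le\tau(v)\}}{v^2}\,dv+\frac{\mathbf 1\{p_x\le\tau(\alpha)\}}\alpha .$$

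As τ is increasing, $\mathbf 1\{p_x\le\tau(s)\}\le se_x$ for all $0<s\le\alpha$. Let $X$ be the sum of $e_x/N_\Delta$ over the null output patterns. By (2),

$$\mathbb EX\le\frac1{\log(e/\alpha)}+\frac1{\log^2(e/\alpha)}\le1.$$

In (a), taking $s=\alpha/N_\Delta$ gives $V\le\alpha X$. In (b), if $R\ge1$, taking $s=\alpha R/N_\Delta\le\alpha$ gives $V/R\le\alpha X$. Both claims follow by taking expectations. □

### 4.3 The sharp inequality

Suppose that rare events often occur in the output although near misses are few. We will build weights $\pi_x(D)$ on the near misses that each have a tiny mean but vary slowly with $D$. The first property forces their total entropy to be large, while the second makes it small by Lemma 1.

*Proof of Theorem 2.* Put

$$w=\log(8/\delta),\qquad r=\min(c\Delta,\sqrt G),\qquad \ell=\frac r2+\frac G{2r},\qquad L=e^{22\varepsilon}\ell^2.$$

Then $\ell^2=\Lambda(G)$, and

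$$r\le\sqrt G\le\ell,\qquad \ell r\ge G/2,\qquad 2<w\le\varepsilon^2G,\qquad \ell c\le\varepsilon.\tag{6}$$

Suppose that the event in the theorem has probability greater than δ. By continuity of measure, this remains true when the $k$ patterns are required to lie in a suitable finite set. From now on $x$ ranges over that set. Call the resulting event $U$, and put $\nu=\Pr(U)>\delta$.

On $U$, let $C$ consist of the first $k$ output patterns for which $E_x$ occurs. Off $U$, let $C$ be empty. The numbers $\nu_x=\Pr(x\in C)$ satisfy

$$\nu_x\le e^{-L},\qquad\sum_x\nu_x=k\nu.$$

**Step 1: a kernel.** Set

$$b=\varepsilon r,\qquad r_0=r-2b,\qquad\lambda=\frac{\ell}{1-3\varepsilon},\qquad\kappa=2\varepsilon\ell.$$

By (6), we have $c\le b<r_0<\lambda$ and $\kappa b\ge w$.

Let $\psi(s)=\exp(-\lambda s+s^2/2)$ on $[0,r_0]$, and extend ψ to larger $s$ by the constant $\eta=\psi(r_0)$. Put $\phi=\psi-\eta$. Then $\log\psi$ is λ-Lipschitz. The function φ decreases strictly on $[0,r_0]$ and vanishes afterwards, and $|\phi'|$ is nonincreasing. Moreover,

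$$\log\frac{\psi(b)}\eta=\ell r-(1-3\varepsilon)(1-\varepsilon)\frac{r^2}2\ge\frac G2,$$

so $\phi(b)\ge\eta e^{G/2}/2$. Define $S_*=k\phi(b)^2/2$ and $\zeta=\eta\sqrt{M/S_*}$. Then $\zeta^2\le8(M/k)e^{-G}\le8e^{-2/\varepsilon^2}$, and hence

$$\zeta\le3\varepsilon^2.\tag{7}$$

**Step 2: weights and a cutoff.** For deterministic shifts $\beta_x\in[0,r]$, to be chosen in Step 3, define

$$u_x=c\rho_x+\beta_x,\qquad\phi_x=\phi(u_x),\qquad S=\sum_x\phi_x^2,$$

$$a=\min\Big\{s\ge0:\sum_x\phi(u_x+s)^2\le S_*\Big\}.$$

Since φ is nonincreasing, changing every $u_x$ by at most a given amount changes $a$ by at most that amount. Thus $a$ has sensitivity $c$ and is continuous in β.

Let $\rho_{(M+1)}$ now be the order statistic within our finite set, and put

$$Y=\min(r,\,c\rho_{(M+1)}),\qquad y=\big(\min\{a,\ Y-r+b\}\big)_+,\qquad H=\frac{e^{\kappa y}-1}{e^{\kappa b}-1}.$$

Here $y\in[0,b]$ has sensitivity $c$. Call $x$ *active* if $u_x<r_0+c$. The cutoff $H$ has three properties.

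(i) If $H>0$, then $S>S_*$ and at most $M$ patterns are active. This is because $a>0$ and $Y>r-b\ge r_0+c$.

(ii) On $U\cap\{a\ge b\}$ we have $H=1$, because $Y=r$ on $U$.

(iii) If at least $k/2$ patterns have $u_x=0$, then $a\ge b$. Indeed, $(k/2)\phi(s)^2>S_*$ for $s<b$.

Put $\pi_x=H^2\phi_x^2/\max(S,S_*)$. By (i), these are the weights of Lemma 1. Write $m_x=\mathbb E\pi_x$ and $\mu=\sum_xm_x=\mathbb EH^2$.

**Step 3: choosing the shifts.** Each $m_x$ is continuous in β by dominated convergence. Consider the map that sends each $\beta_x$ to the projection of $\beta_x+m_x-\nu_x/(2k)$ onto $[0,r]$. By Brouwer's theorem it has a fixed point, which we use from now on. Since $\beta_x=r$ forces $m_x=0$, the fixed point satisfies

$$m_x\le\frac{\nu_x}{2k},\quad\text{with equality whenever }\beta_x>0.\tag{8}$$

In particular, $\mu\le\nu/2$. By (ii), the event $U\cap\{a\ge b\}$ has probability at most μ. Therefore

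$$\Pr(U\cap\{a<b\})\ge\nu/2.\tag{9}$$

On the event in (9), property (iii) shows that more than $k/2$ members of $C$ have $\beta_x>0$. Hence $\sum_{x:\beta_x>0}\nu_x\ge k\nu/4$, and (8) gives

$$\mu\ge\nu/8\ge e^{-w}.\tag{10}$$

Apply (5) to $F=a$, first with $W=\mathbf 1\{a<b\}$ and then with $W=H^2$. Using (9) and (10), we obtain

$$\mathbb E[H^2a]\le\mu\,(b+2\sqrt w).\tag{11}$$

**Step 4: comparing entropies.** By (8), $-\sum_xm_x\log m_x\ge\mu(L+\log k)$. By Jensen's inequality and (10), $\mathbb E[H^2\log H^2]\ge-\mu w$. Expanding $\log\pi_x$ therefore gives

$$\sum_x\operatorname{Ent}(\pi_x)\ge\mu(L-w)-\mathbb E\Big[H^2\log\frac Sk\Big]-\mathbb E\Big[\frac{H^2}S\sum_x\phi_x^2\log\frac1{\phi_x^2}\Big].$$

Together with Lemma 1, this yields

$$\mu L\le\mu w+\mathbb E\Big[H^2\log\frac Sk\Big]+\mathbb E(H^\sharp)^2+\mathbb E\Big[\frac{H^2}S\sum_x\Big((\phi_x^\sharp)^2+\phi_x^2\log\frac1{\phi_x^2}\Big)\Big].\tag{12}$$

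We bound the three expectations in turn.

For the first, suppose that $H>0$. Only active patterns contribute to $S$, and $\phi_x\le e^{\lambda a}(\phi(u_x+a)+\eta)$. By (i) and Minkowski's inequality,

$$\sqrt S\le e^{\lambda a}\big(\sqrt{S_*}+\eta\sqrt M\big)=e^{\lambda a}(1+\zeta)\sqrt{S_*}\le e^{\lambda a}\sqrt k.$$

By (11), the first expectation is at most $2\lambda\mu(b+2\sqrt w)$.

For the second, we may take $H^\sharp=\kappa e^{\kappa c}\big(H+(e^{\kappa b}-1)^{-1}\big)$. Since $\kappa b\ge w>2$, we have $(e^{\kappa b}-1)^{-1}\le e^{-w/2}\le\sqrt\mu$. Hence the second expectation is at most $4\kappa^2e^{2\kappa c}\mu$.

For the third, an inactive pattern has $\phi_x=0$, and we may take $\phi_x^\sharp=0$. For an active pattern, put $s=(u_x-c)_+<r_0$. As $|\phi'|$ is nonincreasing, we may take $\phi_x^\sharp=(\lambda-s)\psi(s)$. The function $v\log(e/v)$ increases on $[0,1]$, and $\phi_x\le\psi(s)\le1$. Consequently,

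$$\begin{aligned}(\phi_x^\sharp)^2+\phi_x^2\log\frac1{\phi_x^2}&\le\psi(s)^2\big[(\lambda-s)^2+2\lambda s-s^2+1\big]\\&=(\lambda^2+1)\psi(s)^2\\&\le(\lambda^2+1)e^{2\lambda c}(\phi_x+\eta)^2.\end{aligned}$$

When $H>0$, property (i) bounds the sum of $(\phi_x+\eta)^2$ over the active patterns by $(\sqrt S+\eta\sqrt M)^2\le(1+\zeta)^2S$. The third expectation is thus at most $(\lambda^2+1)e^{2\lambda c}(1+\zeta)^2\mu$.

Dividing (12) by μ gives

$$L\le w+2\lambda(b+2\sqrt w)+4\kappa^2e^{2\kappa c}+(\lambda^2+1)e^{2\lambda c}(1+\zeta)^2.$$

By (6) and $\varepsilon\le1/10$, the first three terms are at most $0.1\varepsilon\ell^2$, $8.6\varepsilon\ell^2$ and $1.7\varepsilon\ell^2$. For the last term, (6) and (7) give

$$\lambda^2\le e^{7.2\varepsilon}\ell^2,\qquad1+\lambda^{-2}\le e^{0.1\varepsilon},\qquad e^{2\lambda c}\le e^{2.9\varepsilon},\qquad(1+\zeta)^2\le e^{0.6\varepsilon}.$$

It follows that $L<(11\varepsilon+e^{11\varepsilon})\ell^2\le e^{22\varepsilon}\ell^2=L$, a contradiction. □

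### 4.4 Optimality of the exponent

*Proof of Theorem 3.* Let $\gamma>1$. Fix $\varepsilon\le1/10$ with $e^{22\varepsilon}<\gamma$, and fix any δ. The first formula in (3) shows that Λ is increasing and that $\Lambda(vG)\le v^2\Lambda(G)$ for $v\ge1$. Hence the $G$ of Theorem 2 satisfies $\Lambda(G)=(1+o(1))\Lambda(G_0)$. For large $n$, Theorem 2 applies with $E_x=\{p_x\le e^{-\gamma\Lambda(G_0)}\}$ for null $x$ and $E_x=\emptyset$ otherwise. Since δ was arbitrary, the first claim follows.

Now let $\gamma<1$. Put $g=\sqrt\gamma$, $r=\min(c\Delta,\sqrt{G_0})$ and $\ell=\sqrt{\Lambda(G_0)}$, so that $r\le\ell$ and $2\ell r-r^2=G_0$. Let $B(j)$ and $Q(j)$ be the probabilities that a Binomial$(n,1/2)$ variable equals $j$ and is at least $j$, respectively.

The data are a matrix of independent fair bits, and the patterns are its columns. All are null, with $p_x=Q(\mathrm{supp}(x))$. The algorithm outputs the columns of support at least

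$$\sigma=\lceil n/2+g\ell/c\rceil=n/2+o(n),$$

and we use the margin of Example 1. Every output has $p_x\le Q(\sigma)\le e^{-\gamma\ell^2}$.

We claim that

$$Q(\sigma-\Delta)\le e^{(g+o(1))G_0}\,Q(\sigma).\tag{13}$$

Let $\Delta'=\min(\Delta,\sigma-\lceil n/2\rceil)$, $j_0=\sigma-\Delta'$ and $r'=c\Delta'$. Then $j_0\ge n/2$ and $Q(\sigma-\Delta)\le2Q(j_0)$. Also $r'\le\min(c\Delta,g\ell+c)$, which is at most $r$ for large $n$.

Put $m=\lceil\sqrt n\rceil$. The ratio $B(j+m)/B(j)$ is nonincreasing in $j$, and at $j=\lceil n/2\rceil$ it tends to $e^{-2}$. For large $n$ we thus have $Q(j_0+m)\le Q(j_0)/2$, and so

$$Q(j_0)\le2\sum_{j=j_0}^{j_0+m-1}B(j).$$

For $j$ in this range, put $v=c(j+\Delta'-n/2)\le g\ell+O(1)$. Uniformly in $j$,

$$\log\frac{B(j)}{B(j+\Delta')}\le\sum_{i=j}^{j+\Delta'-1}\frac{2i+1-n}{n-i}=(1+o(1))(2vr'-r'^2).$$

Moreover,

$$2vr'-r'^2\le g(2\ell r'-r'^2)+O(r')\le gG_0+O(\sqrt{G_0}).$$

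Summing over $j$ proves (13).

Take $\lceil ke^{(1-g)G_0/2}/Q(\sigma)\rceil$ columns. The output size is binomial with mean at least $ke^{(1-g)G_0/2}$, so by Chebyshev's inequality it is at least $k$ with probability tending to one. By (13),

$$\mathbb EN_\Delta\le k\exp\big(((1+g)/2+o(1))G_0\big)=o(M).$$

Markov's inequality gives $\Pr(N_\Delta\le M)\to1$. □

### 4.5 Simultaneous statements

*Proof of Corollary 1.* For integers $0\le i\le j$, consider Theorem 2 with $k=2^i$, $M=2^j$ and error probability $\delta/((j+1)^2(j+2))$. Whenever its condition on Λ holds, apply it to the events that null p-values are at most the corresponding cutoff. The error probabilities sum to at most δ.

Suppose that none of these exceptional events occurs. Given an admissible $k\le N_\Delta$, take $i=\lfloor\log_2k\rfloor$ and $j=\lceil\log_2N_\Delta\rceil$. The value of $G$ for this pair is at most $G_k$. The pair was therefore included, and its cutoff is at least $t_k$. Hence fewer than $2^i\le k$ null outputs have $p_x\le t_k$. For the remaining $k$, it suffices to note that all null p-values are almost surely positive.

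For the step-up rule with $R\ge1$, we conclude that $V\le\lceil\alpha R\rceil-1<\alpha R$. □

*Proof of Corollary 2.* Apply Corollary 1, treating every pattern as null. For (a), let $p_x=q_x$ if $x\in A(D)$ and $p_x=1$ otherwise. For (b), let $p_x=\exp(-2(f_x-\mathbb Ef_x)_+^2/n)$. Both choices satisfy (1), the second by the bounded differences inequality. Finally, (3) gives $\sqrt{n\Lambda(G)/2}\le\Delta/2+nG/(4\Delta)$. □

## 5 Related work

### 5.1 Methods that correct for the search space

Webb [17] either corrects for all patterns up to a given length or tests on held-out data. LAMP [14] removes the patterns whose supports make significance impossible. Resampling methods [9, 12] calibrate the most extreme statistic over the pattern language. Kirsch et al. [8] control the FDR for frequent itemsets under a null model with independent items. These methods exploit structure that we do not use, and they can be more powerful where they apply. Our guarantees need neither a data split nor a description of the search space.

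### 5.2 Methods that correct for the selected patterns

The aim of correcting only for the output of a generic algorithm is due to [7]. Inequality (2) is modelled on their sample-based p-value, which averages a fraction of the output over datasets. Ellis, Pecanka and Goeman [6] rescale the p-values below a fixed threshold and correct for their number. They prove validity under independence and in certain dependent cases.

The closest work is locally simultaneous inference, by Zrnic and Fithian [18], and the idea of counting selections on nearby datasets is theirs. Their proof places a fixed family between the output and the local family. Our results also cover radii at which no such family exists, and Theorem 3 shows that below the transition an ordinary correction for the local family fails. The zoom correction [19] adapts inference on winners to the observed gaps, using a tail bound for the errors of all candidates. See also [20] on adapting to effective multiplicity. We are not aware of an earlier determination of the trade-off (3).

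### 5.3 Origin of the tools

The proof of Theorem 1 enlarges sets and counts their overlaps. This is a classical packing argument, which Vander Woude et al. [15] use to bound from below the number of cells of a partition that some ball must meet. The passage from (2) to FDR control follows the self-consistency and e-value arguments of [2, 16].

The weights in Section 4.3 resemble the exponential mechanism [11], and margins resemble the distances used in propose-test-release [4]. Russo and Zou [13] bound selection bias by mutual information. In our proof the weights are only an analytical device, and the algorithm is not randomized. The entropy method is presented in [3, 10].

## 6 Discussion and conclusions

For independent records, one count of near misses is enough to test the output of any mining algorithm. Theorems 2 and 3 determine what this count is worth in the leading exponent. They also show that tolerating more false discoveries shrinks the radius at which selection becomes free, since that radius depends on $M/k$ alone.

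There are several limitations. The lower-order terms of Theorem 2 are large, so Theorem 1 is the better choice for numerical use, although its exponent is asymptotically eight times the optimum when $1\ll G\ll\Delta\ll\sqrt{nG}$. Optimality is in the worst case, and the bounds can be very conservative for rare patterns, whose supports have variance far below $n/4$. For an algorithm available only as a black box, a useful margin may be hard to compute. Finally, we have not evaluated the method on real data. A version of (3) that adapts to small variances would be the most useful next step.
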